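\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\RL}{\mathbb R}
\newcommand{\IND}{\mathbb I}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\COV}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vrev}{v_{\rm rev}}
\newcommand{\vgen}{v_{\rm gen}}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1 }}
\newcommand{\pf}[1]{\par\medskip\noindent{\sc #1 }}
\newcommand{\qed}{\hfill$\Box$\par\medskip}

\begin{document}

\title{Two Conditional Expectations Suffice:\\
Limits of Control Variates for Reversible Small-Step MCMC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The control variates of Dellaportas and Kontoyiannis are built from $k$
functions with known one-step conditional expectations. We determine how many
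such functions are needed to remove the effect of slow mixing from the
asymptotic variance. The samplers are reversible, take nondegenerate isotropic
steps of size $\eps$, and have spectral gap of order $\eps^2$. The target on
$\RL^d$, $d\geq2$, is smooth and light-tailed, and all functions are smooth, of
polynomial growth and independent of $\eps$. With constant coefficients, no
finite $k$ keeps the variance of every integrand bounded as $\eps\to0$.
Estimators that do not use reversibility need $k=d$. Those that use it need
exactly $k=2$, and the same two polynomials work for every such target. Up to
$d$ functionally independent functions cannot improve the order of the variance
further.
\end{abstract}

\section{Introduction}

A Markov chain Monte Carlo (MCMC) sampler that moves by steps of size $\eps$
needs about $\eps^{-2}$ iterations to cross its target distribution $\pi$. The
variance of the ergodic average of a function $F$ is inflated by the same
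factor.

\citet{DK09,DK12} reduce this variance by post-processing. Apart from the
sample, their method uses only a list of functions $G=(G_1,\ldots,G_k)$ and the
conditional expectations $PG(x)=E[G(X_1)\mid X_0=x]$. Following \citet{Hen},
they subtract $\langle\theta,G-PG\rangle$ from $F$. Reversibility lets them
estimate the best coefficient vector $\theta^*$, and they prove that the
resulting variance $\sigma^2_{\theta^*}$ is minimal over all constant $\theta$.
Conditional expectations are the scarce resource in this method. We ask how many
of them are needed to remove the factor $\eps^{-2}$, when they are used in the
best possible way.

We consider reversible samplers on $\RL^d$, $d\geq2$, with a smooth light-tailed
target, nondegenerate isotropic steps, and a spectral gap of order $\eps^2$; see
conditions (A1)--(A3) below. The functions $F$ and $G_j$ are smooth, of
polynomial growth, and fixed as $\eps\to0$. Table~\ref{t:main} gives the answer.
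Its last two rows include local minimax lower bounds, which apply to every
estimator based on the sample and on $PG$.

\begin{table}[ht]
\centering
\begin{tabular}{|l||c|}
\hline
{\em Estimators} & {\em Least $k$}\\ \hline
Control variates with constant coefficients & no finite $k$\\ \hline
Arbitrary, but not relying on reversibility & $d$\\ \hline
Arbitrary & $2$\\ \hline
\end{tabular}
\caption{The number of conditional expectations needed for the asymptotic
variance of every smooth integrand to stay bounded as $\eps\to0$.}
\label{t:main}
\end{table}

Thus reversibility does more than supply a formula for $\theta^*$: it makes the
number of conditional expectations independent of the dimension. The pair
\begin{equation}\label{e:pair}
G_1(x)=\sum_{i=1}^d x_i,\qquad G_2(x)=\sum_{i=1}^d i\,x_i^2
\end{equation}
works for every target in our class. We also prove that, with at most $d$
functionally independent functions, no estimator makes the variance vanish for
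all $F$. So the second function removes the slow mixing, and the next $d-2$ do
not change the worst-case order. For the Gaussian autoregression, we bound the
limiting variance attainable with $k$ suitable functions, $2\le k\le d$, by an
absolute constant times $(d/k)^3\pi(|\nabla F|^2)$. There, $3d+1$ functions do
make it vanish.

Later work on these control variates has mostly sought better approximations to
the solution of the Poisson equation. Examples are \citet{MV}, \citet{Bro},
\citet{ADT} and \citet{LTD}; \citet{SS} give a survey. The closest upper bound we
know is due to \citet{BMS}. For the unadjusted Langevin algorithm they obtain a
variance that is bounded in the step size, using martingale control variates
with state-dependent coefficients, an idea that goes back at least to
\citet{New}. Their construction uses all $d$ coordinates of the driving noise.
The upper bound in the middle row of Table~\ref{t:main} is a version of that
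idea. The matching lower bound shows that forward martingales alone cannot
manage with fewer than $d$ conditional expectations.

Information bounds for Markov chains have been derived by \citet{GW} under
reversibility, by \citet{GMW} for Gibbs samplers, and by \citet{MSW} under
finitely many linear constraints. We use the same local viewpoint. We know of no
earlier result on how such bounds depend jointly on $k$, $d$ and the step size.

Our construction adds each martingale increment to its time reversal. The
underlying identity is the exchangeable-pair identity of \citet{Ste}, which was
applied to simulation by \citet{SDHR}; compare also \citet{LZ}. With it, the
Poisson equation is replaced by an underdetermined first-order equation along
the gradients $\nabla G_j$. We solve this equation under a bracket condition of
the type introduced by \citet{Hor}, by differentiation alone, in the spirit of
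\citet[Section~2.3.8]{Gro}. For the lower bounds, the difficulty is to perturb
the kernel while preserving both reversibility and $PG$ exactly.

These results concern the information contained in $PG$, and we make no claim
about computing time. The lower bounds do not apply to methods with other
inputs, such as the gradient of $\log\pi$ \citep{MSI} or the rejected proposals.

Section~2 defines the best attainable variance and gives tools for bounding it.
Section~3 constructs the new control variates, and Section~4 contains examples.
The theorems are stated in Section~5, open questions are listed in Section~6, and
the remaining proofs are in the appendix.

\section{Estimation with Known Conditional Expectations}

\subsection{The setting}

Let $\cP$ be the class of smooth functions on $\RL^d$ which, together with each
of their derivatives, grow at most polynomially. Throughout, $F\in\cP$ and
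$G\in\cP^k$. The target has density $\pi=e^{-V}$, where $V\in\cP$ and
$\langle x,\nabla V(x)\rangle\geq c|x|$ for large $|x|$. The letters $c,C$ denote
positive constants. For a vector field $w$ put
$$\delta w=\langle\nabla V,w\rangle-\operatorname{div}w,$$
so that $\delta$ is the adjoint of $\nabla$ in $L_2(\pi)$. We use the known fact
that, for each $F\in\cP$, there is a $\varphi\in\cP$ with
\begin{equation}\label{e:poisson}
\delta\nabla\varphi=F-\pi(F).
\end{equation}
A solution of polynomial growth is given by \citet[Theorem~1]{PV}. Interior
elliptic estimates, on balls whose radius is a negative power of $1+|x|$, bound
its derivatives.

For each small $\eps>0$, let $P=P_\eps$ be a $\pi$-reversible kernel. We write
$(x,y)$ for $(X_0,X_1)$, $Q(dx,dy)=\pi(dx)P(x,dy)$ for its stationary law, $E_x$
for expectation given $X_0=x$, and $\|\cdot\|$ for the norm of $L_2(\pi)$ or
$L_2(Q)$. Set
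$$Z=(y-x)/\eps,\qquad U=G-PG,\qquad Y=G(y)-PG(x).$$
The symbol $O(\eps^a)$ denotes a quantity bounded by $C\eps^a(1+|x|+|Z|)^C$,
with $C$ independent of $\eps$. The assumptions on the sampler are as follows.
\begin{itemize}
\item[(A1)] $E_xZ=-\frac\eps2\nabla V(x)+O(\eps^2)$, $E_xZZ^t=I+O(\eps)$, and
$E_x|Z|^p=O(1)$ for every $p\geq1$.
\item[(A2)] $\|Pg\|\leq(1-c\eps^2)\|g\|$ whenever $\pi(g)=0$.
\item[(A3)] There is a $c>0$ such that, for every compact $K$ and all $\eps$
small enough (depending on $K$),
$P(x,dy)\geq c\,\eps^{-d}\,\IND_{\{|y-x|\leq\eps\}}\,dy$ for $x\in K$.
\end{itemize}
Condition (A3) is needed only for the minimax lower bounds. By (A1) and Taylor's
formula,
\begin{equation}\label{e:gen}
g-Pg=\tfrac12\eps^2\,\delta\nabla g+O(\eps^3),\qquad g\in\cP.
\end{equation}
By (A2), the Poisson equation $\hat F-P\hat F=F-\pi(F)$ has a solution
$\hat F\in L_2(\pi)$.

\subsection{The best attainable variance}

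An estimator that knows the kernel only through $PG$ must also work for nearby
kernels with the same $PG$. Let $\cN_{\rm gen}(r)$ be the set of Markov kernels
$$P'(x,dy)=(1+a(x,y))P(x,dy)\quad\text{with}\quad |a|\leq r,\quad
P'G=PG\;\;\pi\text{-a.e.}$$
For small $r$, each of them has a unique invariant law $\pi'\ll\pi$; see the
proof of Lemma~1. Let $\cN_{\rm rev}(r)$ consist of those that are reversible.
With $X_0\sim\pi$ and transitions governed by $P'$, define
$$\vrev(F)=\lim_{r\to0}\,\limsup_{n\to\infty}\;\inf_{T}
\sup_{P'\in\cN_{\rm rev}(r)}nE'\big[(T(X_0,\ldots,X_n)-\pi'(F))^2\big],$$
where the infimum is over all measurable $T$. Define $\vgen(F)$ in the same way
from $\cN_{\rm gen}(r)$. Both depend on $\eps$ and $G$.

For a function $\Psi(x,y)$, write $\bar\Psi(x)=E_x\Psi$, and let $\sigma^2(\Psi)$
be the asymptotic variance under $P$ of the averages of $\Psi(X_i,X_{i+1})$.
Splitting off the martingale differences $\Psi-\bar\Psi$ and applying (A2) to the
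rest gives
\begin{equation}\label{e:split}
\big|\sigma(\Psi)-\|\Psi-\bar\Psi\|\big|\leq C\eps^{-1}\|\bar\Psi-Q(\Psi)\|.
\end{equation}

\head{Lemma 1.} Suppose $Q(\Psi^4)<\infty$ and, for small $r$, the stationary
mean of $\Psi$ under every $P'\in\cN_{\rm rev}(r)$ is $\pi'(F)$. Then
$\vrev(F)\leq\sigma^2(\Psi)$. The same holds with ``gen'' in place of ``rev''.

\pf{Proof.} Fix $\eps$, and let $p\in\{2,4\}$. By (A2) and interpolation,
$P^m-\pi$ has norm at most $1/4$ on $L_p(\pi)$ for some $m$. Also $P'-P$ has norm
at most $r$. So, for small $r$, $(P')^m$ halves the $L_p$ distance of any
function from the constants. Hence there is a unique invariant $\pi'\ll\pi$, and
$$\|(P')^jg-\pi'(g)\|_p\leq C\lambda^j\|g\|_p,$$
with $C$ and $\lambda<1$ independent of $P'$. By duality, the density of $X_j$
with respect to $\pi$ converges geometrically in $L_2(\pi)$ to that of $\pi'$. The
latter tends to $1$ in $L_2(\pi)$ as $r\to0$, uniformly in $P'$.

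Put $\Psi_i=\Psi(X_i,X_{i+1})-\pi'(F)$. By the case $p=4$ and the Cauchy--Schwarz
inequality, $g_j(x)=E'_x[\Psi_0\Psi_j]$ satisfies $\|g_j\|\leq C\lambda^j$.
Therefore $n^{-1}E'(\sum_{i<n}\Psi_i)^2$ converges to
$\sum_{j\in\mathbb Z}\pi'(g_{|j|})$, uniformly in $P'$. By dominated convergence,
this sum tends to $\sigma^2(\Psi)$ as $r\to0$, again uniformly. \qed

Taking $\Psi=F-\langle\theta^*,U\rangle$ shows that
$\vrev(F)\leq\vgen(F)\leq\sigma^2_{\theta^*}\leq\sigma_F^2$, where $\sigma_F^2$ is
the asymptotic variance of the plain ergodic average. Lower bounds come from
Le~Cam's two-point method.

\head{Lemma 2.} (i) If $a(x,y)$ is bounded, $E_xa=0$ and $E_x[aG(y)]=0$, then
$$\vgen(F)\geq \frac{Q(a\hat F(y))^2}{8\|a\|^2}.$$
(ii) If $s(x,y)$ is bounded and symmetric, and $E_x[sY]=0$, then
$$\vrev(F)\geq\frac{\COV_\pi(\bar s,F)^2}{8\|s-\bar s\|^2}.$$

\pf{Proof.} In (i), let $P_t=(1+ta)P$. Its invariant law satisfies
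$\pi_t(F)-\pi(F)=\pi_t((P_t-P)\hat F)=tB+o(t)$, where $B=Q(a\hat F(y))$.

In (ii), let $P_t=\frac{1+ts}{1+t\bar s}P$. Then $P_tG=PG$, and $P_t$ is reversible
with respect to $\pi_t\propto(1+t\bar s)\pi$. So $\pi_t(F)-\pi(F)=tB+o(t)$ with
$B=\COV_\pi(\bar s,F)$. Put $a=s-\bar s$ in this case.

In both cases, the relative entropy of the path law under $P$ with respect to
that under $P_t$ is $n(t^2\|a\|^2/2+o(t^2))$. Take $t=1/(\|a\|\sqrt n)$. By
Pinsker's inequality, the total variation distance $\tau$ between these laws is
at most $1/2+o(1)$. The two mean squared errors of any estimator sum to at least
$(\pi_t(F)-\pi(F))^2(1-\tau)/2$, and the bounds follow. \qed

\section{Control Variates for Reversible Chains}

\subsection{Using both directions of time}

For $h:\RL^d\to\RL^k$ with $\pi(|h|^4)<\infty$, define
\begin{align}
C_h(x,y)&=\langle h(x),G(y)-PG(x)\rangle+\langle h(y),G(x)-PG(y)\rangle
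\label{e:C}\\
&=\langle h,U\rangle(x)+\langle h,U\rangle(y)-\langle h(y)-h(x),G(y)-G(x)\rangle,
\label{e:C2}
\end{align}
and let $\Psi_h=F(x)-C_h(x,y)$. Under any reversible kernel with the given $PG$,
both terms in (\ref{e:C}) have stationary mean zero. No conditional expectation
involving $h$ is required. For constant $h=\theta/2$, averaging $\Psi_h$ gives the
estimator of \citet{DK09} with coefficient $\theta$, up to end effects.

Each term in (\ref{e:C}) is of order $\eps$, but by (\ref{e:C2}) their sum is of
order $\eps^2$. This cancellation allows coefficients of order $\eps^{-2}$.

\head{Proposition 1.} Assume (A1) and (A2). Suppose $H\in\cP^k$ solves
\begin{equation}\label{e:div}
\delta\Big(\sum_jH_j\nabla G_j\Big)=F-\pi(F),
\end{equation}
and let $M(x)=\sum_j\nabla H_j\nabla G_j^t$. Then $\Psi=\Psi_{H/\eps^2}$ satisfies
\begin{equation}\label{e:exp}
\Psi=\pi(F)+Z^tMZ-\tr M+O(\eps),
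\end{equation}
and $\sigma^2(\Psi)$ is bounded as $\eps\to0$.

\pf{Proof.} By (\ref{e:gen}) and (\ref{e:C2}),
$\eps^{-2}C_H=\sum_jH_j\,\delta\nabla G_j-Z^tMZ+O(\eps)$. The left side of
(\ref{e:div}) equals $\sum_jH_j\,\delta\nabla G_j-\tr M$. This gives
(\ref{e:exp}). By (A1), $\|\Psi\|\leq C$ and $\|\bar\Psi-\pi(F)\|\leq C\eps$. Now
apply (\ref{e:split}). \qed

\subsection{Solving for the coefficients}

Identify vector fields with first-order differential operators. We say that $G$
satisfies {\em condition} (B) if each of $\partial_1,\ldots,\partial_d$ is a
finite linear combination, with coefficients in $\cP$, of the fields $\nabla G_j$
and their iterated Lie brackets.

\head{Proposition 2.} Under (B), equation (\ref{e:div}) has a solution
$H\in\cP^k$ for every $F\in\cP$. The pair (\ref{e:pair}) satisfies (B).

\pf{Proof.} Let $\mathcal R$ be the linear space of all left sides of
(\ref{e:div}) with $H\in\cP^k$. For a field $A$ with coefficients in $\cP$, the
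formal adjoint of $A$ in $L_2(\pi)$ is $A^*g=\delta(gA)$, and it maps $\cP$ to
itself. Call $A$ {\em admissible} if $A^*\cP\subset\mathcal R$.

Each $\nabla G_j$ is admissible, and so is any combination of admissible fields
with coefficients in $\cP$. If $A$ and $B$ are admissible, so is $[A,B]$, because
$$[A,B]^*g=B^*(A^*g)-A^*(B^*g).$$
Under (B), therefore, every $\partial_i$ is admissible. By (\ref{e:poisson}),
$F-\pi(F)=\sum_i\partial_i^*(\partial_i\varphi)\in\mathcal R$.

For the pair (\ref{e:pair}) and constants $c_i$, we have
$[\sum_ic_i\partial_i,\nabla G_2]=\sum_i2i\,c_i\partial_i$. Starting from
$\nabla G_1$, repeated brackets give $\sum_i(2i)^m\partial_i$ for $0\leq m<d$. The
coefficients form an invertible Vandermonde matrix. \qed

\section{Three Examples}

\head{Example 1. The Gaussian autoregression.} Let $\pi=N(0,I)$ and
$X_1=\alpha X_0+\eps\xi$, where $\alpha=\sqrt{1-\eps^2}$, $\eps\le1/2$ and
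$\xi\sim N(0,I)$. This is one component of the two-block Gibbs sampler for a pair
of standard Gaussian vectors with cross-covariance $\sqrt\alpha\,I$. Conditions
(A1)--(A3) hold, and $PG$ is explicit for polynomial $G$.

Replacing $\xi$ by $-\xi$ shows that $E_xC_H$ extends to a smooth even function
of $\eps$, whose derivatives grow polynomially in $x$. Hence, in Proposition~1,
\begin{equation}\label{e:OU}
\bar\Psi=\pi(F)+O(\eps^2)
\quad\text{and}\quad
\lim_{\eps\to0}\sigma^2(\Psi)=2\,\pi\big(|\tfrac12(M+M^t)|^2\big),
\end{equation}
where $|\cdot|$ is the Frobenius norm. The limit follows from (\ref{e:split}) and
(\ref{e:exp}).

\head{Example 2. A mean that constant coefficients cannot improve.} In Example~1
take $d=3$, $F=x_3$, $G_1=x_1$ and $G_2=x_2+x_1x_3$. Since $\pi(F(G+PG))=0$, the
formula of \citet[Proposition~2]{DK09} gives $\theta^*=0$. Now let
$H=(-x_2-2x_1x_3,\;x_1)$. Then $\sum_jH_j\nabla G_j=(-x_2-x_1x_3,\,x_1,\,x_1^2)$,
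and (\ref{e:div}) holds. The control variate is
$$C_H(x,y)=\alpha(2-\alpha)(x_1^2x_3+y_1^2y_3)-x_1y_1(x_3+y_3).$$
Here $|\frac12(M+M^t)|^2=x_3^2+x_1^2/2$, so the limit in (\ref{e:OU}) is $3$.
Table~\ref{t:ex} compares the estimators. Its third row follows from the proof of
Theorem~3(i), with coordinates $(G_1,G_2,x_3)$ and $\varphi=x_3$.

\begin{table}[ht]
\centering
\begin{tabular}{|l||c|}
\hline
{\em Estimator} & {\em Asymptotic variance as $\eps\to0$}\\ \hline
Ergodic average & $\sim4\eps^{-2}$\\ \hline
Optimal constant coefficients & $\sim4\eps^{-2}$\\ \hline
Best without reversibility, $\vgen(F)$ & $\geq c\,\eps^{-2}$\\ \hline
Average of $\Psi_{H/\eps^2}$ & $\to3$\\ \hline
\end{tabular}
\caption{Example 2. The last three rows use the same two conditional
expectations.}
\label{t:ex}
\end{table}

\head{Example 3. Random-walk Metropolis.} Suppose also that
$mI\leq\nabla^2V\leq LI$ with $m>0$, and propose $x+\eps\xi$, $\xi\sim N(0,I)$.
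The acceptance probability is $1-\eps\langle\nabla V(x),\xi\rangle_+$, up to
$\eps^2$ times a polynomially bounded function of $(x,\xi)$. This gives (A1) and
(A3). By \citet[Theorem~1]{ALPW}, the spectral gap is at least an absolute
constant times $m\eps^2e^{-2Ld\eps^2}$, which gives (A2). Here $PG$ is generally
not explicit, and our results say how many such integrals would have to be
supplied at each step.

\section{Theory}

The first result is the upper bound. Its second part shows that the coefficient
functions $H$, which depend on $\pi$, need not be known.

\head{Theorem 1.} {\em Assume {\rm (A1)} and {\rm (A2)}. Let $G$ be the pair
(\ref{e:pair}), or any element of $\cP^k$ satisfying {\rm (B)}. For every
$F\in\cP$ there is a finite $C_F$, independent of $\eps$, such that for all small
$\eps$:
\begin{enumerate}
\item[{\bf (i)}] {\sc [Two functions suffice]} $\vrev(F)\leq C_F$.
\item[{\bf (ii)}] {\sc [Adaptation]} There is an estimator $T_n$, computed from
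the sampled states and the values of $F$, $G$ and $PG$ at them, by a rule not
depending on $\pi$ or $\eps$, such that for the stationary chain
$\limsup_n nE(T_n-\pi(F))^2\leq C_F$.
\end{enumerate}}

The next result shows that two functions are necessary, and that the order of
this bound cannot be improved with up to $d$ independent ones.

\head{Theorem 2.} {\em Assume {\rm (A1)--(A3)}.
\begin{enumerate}
\item[{\bf (i)}] {\sc [One function does not suffice]} If $d\geq2$ and $k=1$, then
for every $G\in\cP$ there is an $F\in C_c^\infty$ with $\vrev(F)\to\infty$ as
$\eps\to0$.
\item[{\bf (ii)}] {\sc [Variance floor]} Suppose $k\leq d$ and
$\nabla G_1,\ldots,\nabla G_k$ are linearly independent at some point. Let
$F_1,\ldots,F_N$ be polynomials that are linearly independent modulo constants,
with $N>k(k+1)/2$. Then $\liminf_{\eps\to0}\max_i\vrev(F_i)>0$.
\end{enumerate}}

Theorem~1 needs both reversibility and state-dependent coefficients.

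\head{Theorem 3.} {\em Assume {\rm (A1)--(A3)}.
\begin{enumerate}
\item[{\bf (i)}] {\sc [Fewer than $d$ functions]} If $k<d$, then for every
$G\in\cP^k$ there is an $F\in C_c^\infty$ with
$\liminf_{\eps\to0}\eps^2\vgen(F)>0$.
\item[{\bf (ii)}] {\sc [The coordinates]} If $G(x)=x$, then $\vgen(F)$ is bounded
as $\eps\to0$ for every $F\in\cP$.
\item[{\bf (iii)}] {\sc [Constant coefficients]} For every $k$ and $G\in\cP^k$,
there is an $F\in C_c^\infty$ for which $\eps^2\sigma_F^2$ and
$\eps^2\sigma_{\theta^*}^2$ have the same positive limit.
\end{enumerate}}

Together, these theorems give Table~\ref{t:main}.

\head{Corollary 1.} {\em Assume {\rm (A1)--(A3)} and $d\geq2$. The least $k$ for
which some $G\in\cP^k$ keeps $\vrev(F)$ bounded as $\eps\to0$, for every
$F\in\cP$, is $2$. For $\vgen(F)$ it is $d$. For $\sigma^2_{\theta^*}$ there is no
such $k$.}

\medskip

The proof of Theorem~1 gives no useful control of $C_F$ as $d$ grows. In the
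Gaussian case, a different choice of $G$ makes the dependence polynomial. The
range $k\leq d$ in Theorem~2(ii) may also be compared with part (ii) below.

\head{Theorem 4.} {\em Consider the sampler of Example 1.
\begin{enumerate}
\item[{\bf (i)}] {\sc [Dimension dependence]} There is an absolute constant $C$
such that, for $2\leq k\leq d$, some $G\in\cP^k$ gives
$$\limsup_{\eps\to0}\vrev(F)\leq C\,(d/k)^3\,\pi(|\nabla F|^2)
\quad\text{for all }F\in\cP.$$
\item[{\bf (ii)}] {\sc [Below the floor]} There are $3d+1$ polynomials for which
$\vrev(F)=O(\eps^2)$ for all $F\in\cP$.
\end{enumerate}}

\section{Extensions}

Several questions remain open. Theorem~2(i) gives no rate of divergence.
Theorem~2(ii) does not cover functionally dependent families, such as a function
together with its square, and we do not know the exact number of functions that
makes the variance vanish. We have no lower bound matching the exponent in
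Theorem~4(i). Random-scan Gibbs samplers for highly correlated targets have fast
as well as slow directions, so they do not satisfy (A1) as it stands. Finally,
the estimator in Theorem~1(ii) is designed for a short proof. A practical version
would fit $h$ within a parametric family, which can be enlarged without computing
any new conditional expectation.

\appendix
\section*{Appendix: Proofs of Theorems 1--4}

\pf{Proof of Theorem 1.} Part (i) follows from Propositions~1 and~2 and Lemma~1,
with $C_F=\sup_\eps\sigma^2(\Psi_{H/\eps^2})$.

For (ii), fix $\eps$; constants in this proof may depend on it. List the
$\RL^k$-valued step functions with rational values on finitely many rational
rectangles as $h_1,h_2,\ldots$, inserting zeros so that $|h_l|\leq l$. They are
dense in $L_4(\pi)$, and $h\mapsto\sigma(\Psi_h)$ is continuous on $L_4(\pi)$,
because $\sigma$ is a seminorm bounded by $C\|\cdot\|$. So
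$\sigma_l^2:=\sigma^2(\Psi_{h_l})$ satisfies $\inf_l\sigma_l^2\leq C_F$.

Let $m=\lfloor\sqrt n\rfloor$ and $b=\lceil\log m\rceil$. From the first $m$
transitions, compute the sum $\hat\sigma_l^2$ of the sample autocovariances of
$\Psi_{h_l}$ at lags $|j|\leq b$. Let $\hat l$ minimize it over $l\leq b$. Let
$T_{n,l}$ be the average of $\Psi_{h_l}(X_i,X_{i+1})$ over $2m\leq i<n$, and put
$T_n=T_{n,\hat l}$.

By (A2), functions of the path up to time $i$ and from time $i+j$ onwards have
correlation at most $\lambda^j$, with $\lambda<1$. Also
$\|\Psi_{h_l}\|_4\leq Cb$ for $l\leq b$. Each sample autocovariance thus has mean
absolute error at most $Cb^2\sqrt{b/m}$, and the omitted lags contribute at most
$Cb^2\lambda^b$. Summing over $j$ and $l$ gives
$E\max_{l\leq b}|\hat\sigma^2_l-\sigma_l^2|\to0$. Hence
$\limsup_nE\sigma^2_{\hat l}\leq C_F$.

Finally, $W_l=n(T_{n,l}-\pi(F))^2$ satisfies
$|EW_l-\sigma_l^2|\leq Cb^2/\sqrt n$ and $(EW_l^2)^{1/2}\leq Cnb^2$. Its covariance
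with $\IND_{\{\hat l=l\}}$ is therefore at most $Cnb^2\lambda^m$ in absolute
value. Summing over $l\leq b$ gives $EW_{\hat l}=E\sigma^2_{\hat l}+o(1)$. \qed

For Theorem~2 we need symmetric perturbations that satisfy $E_x[sY]=0$ exactly.
Call an open set $D$ a {\em box} if it is bounded and is mapped onto a cube by a
smooth coordinate system, defined near its closure, whose first $k$ coordinates
are $G_1,\ldots,G_k$. Every point where the gradients are independent lies in
arbitrarily small boxes.

The next lemma adapts a fact from statics: forces with zero resultant and zero
torque can be balanced by a truss; see, e.g., \citet{BGS}. Here the bars must be
short and must also carry a prescribed mass.

\head{Lemma 3.} Assume (A3), and let $D$ be a box. Let $f:\RL^d\to\RL$ and
$b:\RL^d\to\RL^k$ be bounded and vanish outside $D$. Suppose that $\pi(b)=0$ and
that the matrix $\pi(bG^t)$ is symmetric. Then, for $\eps\leq\eps_D$, there is a
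symmetric $s$ with
$$E_xs=f(x),\qquad E_x[sY]=b(x)+f(x)U(x),\qquad
\|s\|_\infty\leq C_D\big(\|f\|_\infty+\eps^{-2}\|b\|_\infty\big).$$

\pf{Proof.} Work in the coordinates of the box, so that $D$ is a cube and $G$ is
linear. Let $p$ be the density of $\pi$ in these coordinates. By (A3), $Q$
dominates $c\eps^{-d}dx\,dy$ on $\{(x,y)\in D^2:|x-y|\leq c\eps\}$. Put
$N=\lceil\operatorname{diam}(D)/(c\eps)\rceil$.

For a symmetric kernel $S$ on $D^2$, call $\int S(x,y)dy$ its {\em mass} and
$\int S(x,y)(G(y)-G(x))dy$ its {\em drift}. We construct $S$, supported on
$|x-y|\leq c\eps$, with mass $fp$, drift $bp$, and
$|S|\leq CN^d(\|f\|_\infty+N^2\|b\|_\infty)$. Since $Y=G(y)-G(x)+U(x)$, the
density $s$ of $S\,dx\,dy$ with respect to $Q$ then has the stated properties.

We use the following device twice. On a cube of side $\ell$, let $\Pi$ be the
orthogonal projection, for Lebesgue measure, onto
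$\mathcal E=\operatorname{span}(1,G_1,\ldots,G_k)$. This space has an orthonormal
basis $(e_i)$ with $|e_i|\leq C\ell^{-d/2}$. Let $T:\mathcal E\to L_\infty$ be
linear, with $\int g\,Tg'=\int g'\,Tg$ for $g,g'\in\mathcal E$. Then
\begin{equation}\label{e:dev}
T\Pi+(T\Pi)^*-\Pi T\Pi
\end{equation}
agrees with $T$ on $\mathcal E$. Its kernel is symmetric and bounded by
$C\ell^{-d/2}\max_i\|Te_i\|_\infty$.

{\em Step 1: the drift.} Apply (\ref{e:dev}) on $D$ with $T1=0$ and $TG_j=b_jp$.
The hypotheses on $b$ are exactly the required symmetry. We obtain a kernel $S_0$
with drift $bp$ and $|S_0|\leq C\|b\|_\infty$.

{\em Step 2: shortening the jumps.} For $(x,y)\in D^2$ put $x^{(i)}=x+i(y-x)/N$.
Let $S_1$ be $N$ times the sum, over $0\leq i<N$, of the images of the measure
$S_0\,dx\,dy$ under $(x,y)\mapsto(x^{(i)},x^{(i+1)})$. It is symmetric and supported
on $|x-y|\leq c\eps$. Each map has Jacobian $N^{-d}$, so $S_1$ has a density bounded
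by $CN^{d+2}\|b\|_\infty$, and its mass is bounded by $CN^2\|b\|_\infty$.

For any symmetric $S$, the integral of its drift against a test function $g$ is
$$-\tfrac12\iint S(x,y)\,(g(y)-g(x))\,(G(y)-G(x))\,dx\,dy.$$
Now $N(G(x^{(i+1)})-G(x^{(i)}))=G(y)-G(x)$, and the increments of $g$ telescope. So
$S_1$ has the same drift as $S_0$.

{\em Step 3: the mass.} Let $\mu$ be $fp$ minus the mass of $S_1$. Divide $D$ into
$N^d$ equal cubes, and apply (\ref{e:dev}) on each with $Tg=\mu g$. The resulting
kernel $S_2$ has mass $\mu$ and drift $\mu G-G\mu=0$, and
$|S_2|\leq CN^d\|\mu\|_\infty$. Take $S=S_1+S_2$. \qed

\pf{Proof of Theorem 2(ii).} Fix a box $D$. For a unit vector $\beta\in\RL^N$, put
$F=\sum_i\beta_iF_i$ and $f=\IND_D\,(F-\pi(F\mid D))$. The conditions
$$\pi(fU_j)=0,\qquad\pi\big(f\,(U_iG_j-U_jG_i)\big)=0$$
are $k(k+1)/2$ homogeneous linear equations in $\beta$. For each $\eps$ they have
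a unit solution.

Apply Lemma~3 with $b=-fU$. By (\ref{e:gen}), $\|b\|_\infty\leq C\eps^2$. We obtain
a symmetric $s$ with $E_x[sY]=0$, $\bar s=f$ and $\|s\|_\infty\leq C$. A
nonconstant polynomial is nonconstant on $D$, so by compactness
$\COV_\pi(f,F)=\pi(f^2)\geq c$ for all unit $\beta$. Hence
$|\COV_\pi(f,F_i)|\geq c/\sqrt N$ for some $i$, and Lemma~2(ii) applies. \qed

\pf{Proof of Theorem 2(i).} A constant $G$ imposes no constraint, so that case
follows from the case $G=x_1$. Assume $G$ is nonconstant, and put $A=\nabla G$. We
shall change the probability of a tube of flow lines of $A$ by a perturbation
that is hard to detect.

{\em Step 1: the tube.} Near a point where $A\neq0$, choose two disjoint open
discs $\Sigma,\Sigma'$ in a level set of $G$. This uses $d\geq2$. Let
$\Omega,\Omega'$ be the unions of the maximal flow lines of $A$ through them. Since
$G$ increases strictly along these lines, each meets the level set only once. So
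$\Omega$ and $\Omega'$ are disjoint, connected and open, and the flow gives
coordinates $(t,\sigma)$ on $\Omega$, with $\sigma\in\Sigma$. Write
$\pi=\rho(t,\sigma)\,dt\,d\sigma$ there. Then
\begin{equation}\label{e:tube}
A=\partial_t,\qquad\delta(\gamma A)=-\rho^{-1}\partial_t(\rho\gamma).
\end{equation}

Since $\pi(1+|A|)<\infty$, we have $\int\rho\,(1+|A|)\,dt<\infty$ for almost every
$\sigma$. Call such $\sigma$ {\em good}. On each half of a maximal flow line,
$\int(1+|A|)\,dt=\infty$, because either its duration or its length is infinite.
For good $\sigma$, therefore, $\rho(\cdot,\sigma)$ has infimum zero on both
$\{t>0\}$ and $\{t<0\}$. In particular, $\delta A$ does not vanish identically on
$\Omega$.

Let $F=F_+-F_-$, where $F_+\in C_c^\infty(\Omega)$ and $F_-\in C_c^\infty(\Omega')$
are nonnegative with $\pi(F_\pm)=1$. Fix a compact set $K$ of good $\sigma$ whose
flow lines carry at least half of the integral $\pi(F_+)$.

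{\em Step 2: a perturbation in the limit.} We claim that, for all small $\eta>0$,
there are $f,\gamma\in C_c^\infty(\Omega)$ with
\begin{equation}\label{e:fg}
Af=\delta(\gamma A),\qquad\pi(fF)\geq\tfrac12,\qquad|\gamma|\leq\min\{1,2\eta/\rho\}.
\end{equation}
By Step~1 and compactness, $K$ is covered by finitely many open sets
$\Sigma_i\subset\Sigma$, with times $t_i^-<0<t_i^+$, such that for
$\sigma\in\Sigma_i$ the flow is defined on $[t_i^-,t_i^+]$ and
$\rho(t_i^\pm,\sigma)<\eta$. Choose nonnegative $a_i\in C_c^\infty(\Sigma_i)$ whose
sum is at most $1$, and equals $1$ on $K$. Let $\Theta$ be smooth and
nondecreasing, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Put
$\Lambda(u)=\int_0^uw\,\Theta'(w)\,dw$, so that $0\leq\Lambda(u)\leq\min\{u,2\}$.
Define
$$\chi=\sum_ia_i(\sigma)\IND_{\{t_i^-<t<t_i^+\}},\qquad
f=\chi\,\Theta(\rho/\eta),\qquad\gamma=-\chi\,\frac\eta\rho\,\Lambda(\rho/\eta).$$
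These functions are smooth, because $\Theta(\rho/\eta)$ and $\Lambda(\rho/\eta)$
vanish near the jumps of $\chi$. The first and third properties in (\ref{e:fg})
follow from (\ref{e:tube}) and the definition of $\Lambda$.

For small $\eta$, we have $\rho\geq2\eta$ on the compact union of the flow segments
joining $\Sigma$ to the support of $F_+$. Then $f=1$ at the points of that support
with $\sigma\in K$. Since $f\geq0$, and $f=0$ on $\Omega'$, the second property
follows.

{\em Step 3: discretization.} Fix $\eta$; the error terms below may depend on it.
Let $\kappa$ be bounded, even and supported in the unit ball, with $\int\kappa=0$
and $\int zz^t\kappa(z)dz=I$. Let $r_0>0$ be smaller than the distance from the
support of $f$ to $\Omega^c$. Put
$s_0=\frac12(f(x)+f(y))\IND_{\{|x-y|\leq r_0\}}$, and let $s_1$ be the density,
with respect to $Q$, of
$$\eps^{-d}\,(\pi\gamma)\Big(\frac{x+y}2\Big)\,\kappa\Big(\frac{y-x}\eps\Big)\,dx\,dy.$$
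Both functions are symmetric. By (A3), $s_1$ is bounded and
\begin{equation}\label{e:s1}
\limsup_{\eps\to0}\|s_1\|^2\leq C_0\,\pi(\gamma^2),
\end{equation}
where $C_0=c^{-1}\int\kappa^2$ does not depend on $\eta$. Taylor's formula and (A1)
give $\bar s_1=O(\eps^2)$ and
$$E_x[s_0Y]=\tfrac12\eps^2Af+O(\eps^3),\qquad
E_x[s_1Y]=\tfrac12\eps^2\,\frac{\operatorname{div}(\pi\gamma A)}{\pi}+O(\eps^3).$$
The last fraction is $-\delta(\gamma A)$. By (\ref{e:fg}), the residual
$R(x)=E_x[(s_0+s_1)Y]$ is $O(\eps^3)$. It is supported in a compact subset of
$\Omega$ that does not depend on $\eps$.

{\em Step 4: removing the residual.} Choose a box $D_0\subset\Omega$ with
$\pi(\IND_{D_0}\delta A)\neq0$. By (\ref{e:gen}),
$|\pi(\IND_{D_0}U)|\geq c\eps^2$. Put
$$f_2=-\frac{\pi(R)}{\pi(\IND_{D_0}U)}\,\IND_{D_0},\qquad b=-R-f_2U.$$
Then $f_2=O(\eps)$, $b=O(\eps^3)$ and $\pi(b)=0$.

Cover $\{b\neq0\}$ by a fixed finite family of boxes that includes $D_0$ and has
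connected union. Split $b$ among these boxes, and move the means of the pieces
through the overlaps, along a spanning tree. This writes $b$ as a sum of
functions of size $O(\eps^3)$, each of mean zero and vanishing outside one box.
Apply Lemma~3 to each piece, with mass $f_2$ in $D_0$ and mass zero in the other
boxes. The symmetry hypothesis is vacuous for $k=1$. Summing gives a symmetric
$s_2$ with $\|s_2\|_\infty\leq C\eps$ and $E_x[s_2Y]=b+f_2U=-R$.

Thus $s=s_0+s_1+s_2$ satisfies $E_x[sY]=0$. Moreover $\bar s=f+O(\eps)$, and
$\|s-\bar s\|\leq\|s-f(x)\|\leq\|s_1\|+C\eps$. Since $\pi(F)=0$, Lemma~2(ii),
(\ref{e:fg}) and (\ref{e:s1}) give
$$\liminf_{\eps\to0}\vrev(F)\geq\frac1{32\,C_0\,\pi(\gamma^2)}.$$
By (\ref{e:fg}) and dominated convergence, $\pi(\gamma^2)\to0$ as $\eta\to0$. \qed

\pf{Proof of Theorem 3.} Write $\mathsf Dg=g(y)-Pg(x)$. Suppose
$F=\delta\nabla\varphi$ with $\varphi\in\cP$. By (\ref{e:gen}),
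$g=\hat F-2\eps^{-2}\varphi$ satisfies $\|(I-P)g\|\leq C\eps$. By reversibility and
(A2),
\begin{equation}\label{e:Fhat}
\|\mathsf D\hat F-2\eps^{-2}\mathsf D\varphi\|^2=\pi\big(g\,(I-P^2)g\big)
\leq C\eps^{-2}\|(I-P)g\|^2\leq C.
\end{equation}

(i) Take a point where the Jacobian of $G$ attains its largest rank, which is less
than $d$. By the constant rank theorem, there are coordinates near this point in
which $G$ does not depend on the last coordinate. Let $\varphi\in C_c^\infty$ equal
that coordinate near the point, and put $F=\delta\nabla\varphi$.

In these coordinates, for $x$ in a small ball, let $a(x,\cdot)$ be the density
with respect to $P(x,\cdot)$ of
$$\eps^{-d-1}(y_d-x_d)\,\IND_{\{|y-x|\leq c\eps\}}\,dy.$$
Put $a=0$ for all other $x$. By (A3), $|a|\leq C$ if $c$ is small. Reflection in
the last coordinate shows that $E_xa=0$ and $E_x[aG(y)]=0$. On the ball,
$E_x[a\varphi(y)]=c'\eps$ with $c'>0$. By (\ref{e:Fhat}),
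$Q(a\hat F(y))=Q(a\,\mathsf D\hat F)\geq c''\eps^{-1}-C$. Apply Lemma~2(i).

(ii) With $\varphi$ as in (\ref{e:poisson}), let
$$\Psi=F(x)+2\eps^{-2}\big[\varphi(y)-\varphi(x)-\langle\nabla\varphi(x),Y\rangle\big].$$
Its stationary mean under any $P'\in\cN_{\rm gen}(r)$ is $\pi'(F)$. Since
$Y=y-x+O(\eps^2)$, we have $\Psi=O(1)$. By (\ref{e:gen}),
$\bar\Psi=\pi(F)+O(\eps)$. Apply (\ref{e:split}) and Lemma~1.

(iii) We may assume that the $G_j$ are linearly independent modulo constants.
Choose a nonzero $\varphi\in C_c^\infty$ with
$\pi(\langle\nabla\varphi,\nabla G_j\rangle)=0$ for all $j$, and put
$F=\delta\nabla\varphi$. The asymptotic variance of $F-\langle\theta,U\rangle$ is
$\|\mathsf D\hat F-\sum_j\theta_j\mathsf DG_j\|^2$. By (A1),
$\eps^{-2}Q(\mathsf Dg\,\mathsf Dg')\to\pi(\langle\nabla g,\nabla g'\rangle)$ for
$g,g'\in\cP$. So the Gram matrix of the $\eps^{-1}\mathsf DG_j$ has a nonsingular
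limit. By (\ref{e:Fhat}), their inner products with $\eps\mathsf D\hat F$ tend to
zero. Both limits therefore equal $4\pi(|\nabla\varphi|^2)$. \qed

\pf{Proof of Theorem 4.} (i) The idea is to let the first coordinate select which
of the others $G$ reveals. Write $x=(u,x')$ with $u\in\RL$. Split the coordinates
of $x'$ into $m=\lceil(d-1)/(k-1)\rceil\leq3d/k$ blocks of size at most $k-1$. Let
$x'_{a,i}$ be the $i$th coordinate of block $a$; terms with a missing coordinate
are omitted below.

Choose disjoint closed intervals $J_1,\ldots,J_m\subset[0,1]$ of length $1/(2m)$.
Let $p_a\in C_c^\infty(\RL)$ equal $1$ on $J_a$ and $0$ on the other intervals, and
set
$$G_1=u,\qquad G_{1+i}=\sum_ap_a(u)\,x'_{a,i},\quad1\leq i<k.$$
Rescaling a fixed bump gives smooth $q_a$, supported inside $J_a$, with
$\pi(q_a)=1$, $\pi(q_a^2)\leq Cm$ and $\pi((q_a')^2)\leq Cm^3$. All constants in
this part are absolute.

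Let $\nabla_a$ be the gradient in block $a$, let $L_a=\delta\nabla_a$, and put
$L=\sum_aL_a$. These operators are nonnegative and diagonal in the Hermite basis.
Let $F_0(x')$ be the Gaussian average of $F$ over $u$, and let $\varphi(x')\in\cP$
solve $L\varphi=F_0-\pi(F)$. Hermite expansion gives
\begin{equation}\label{e:herm}
\|\nabla\varphi\|^2,\;\;\|\nabla^2\varphi\|^2,\;\;\sum_a\|L_a\varphi\|^2,\;\;
\sum_a\|\nabla L_a\varphi\|^2\;\leq\;\|\nabla F_0\|^2\leq\|\nabla F\|^2.
\end{equation}

Put $H_{1+i}=\sum_aq_a(u)\,\partial_{a,i}\varphi$. On the support of $q_a$,
$\nabla G_{1+i}$ is the unit vector of the coordinate $x'_{a,i}$. Therefore
$$\sum_iH_{1+i}\nabla G_{1+i}=w:=\sum_aq_a\nabla_a\varphi,\qquad
\sum_i\nabla H_{1+i}\nabla G_{1+i}^t=\nabla w.$$
Since $\delta w=\sum_aq_aL_a\varphi$, the function $R=F-\pi(F)-\delta w$ has
average zero over $u$ for each $x'$. The $q_a$ have disjoint supports, so
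(\ref{e:herm}) and the Gaussian Poincar\'e inequality give
$$\|\nabla w\|^2\leq Cm^3\|\nabla F\|^2,\qquad
\|R\|^2+\|\nabla_{x'}R\|^2\leq Cm\|\nabla F\|^2.$$

Expand $R=\sum_{j\geq1}R_j(x')\mathit{He}_j(u)$ in monic Hermite polynomials, and
put $H_1=\sum_{j\geq1}R_j(x')\mathit{He}_{j-1}(u)$. Equivalently,
$H_1=\int_0^\infty e^{-t}\,T_t\partial_uR\,dt$, where $T_t$ is the
Ornstein--Uhlenbeck semigroup in $u$. Mehler's formula then shows that
$H_1\in\cP$. From the expansion, $\delta(H_1\nabla G_1)=R$ and
$\|\nabla H_1\|^2\leq\|R\|^2+\|\nabla_{x'}R\|^2$. Thus $H$ solves (\ref{e:div}),
and $\pi(|M|^2)\leq Cm^3\|\nabla F\|^2$. Apply (\ref{e:OU}) and Lemma~1.

(ii) Let $G_1,G_2$ be the pair (\ref{e:pair}), and use the $3d+1$ polynomials
$x_i$, $x_iG_1$, $x_iG_2$ and $G_2$. Their conditional expectations determine
$PG_1$ and $PG_2$. They also determine $E_xW_{ij}$, where
$W_{ij}=(y_i-x_i)(G_j(y)-G_j(x))$. With $H$ and $\Psi$ as in Proposition~1, put
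$$\Psi'=\Psi-\eps^{-2}\sum_{i,j}\partial_iH_j(x)\,(W_{ij}-E_xW_{ij}).$$
The subtracted term has conditional mean zero under every kernel in the model, and
it equals $Z^tMZ-\tr M+O(\eps)$. By (\ref{e:exp}) and (\ref{e:OU}),
$\Psi'=\pi(F)+O(\eps)$ and $E_x\Psi'=\pi(F)+O(\eps^2)$. Now (\ref{e:split}) and
Lemma~1 give $\vrev(F)=O(\eps^2)$. \qed

\end{document}
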